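# Multiplicative Error in Differentially Private Vertical Federated Learning: Tight Bounds from Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

When the attributes of $m$ users are split among servers whose messages must be differentially private, counting across servers costs additive error $\Omega(\sqrt m)$. We study when allowing multiplicative error removes this cost. For $\ell_p$ moment estimation on real vectors with constant multiplicative error, the optimal additive error is polylogarithmic for $p\le2$ and $\tilde\Theta(m^{(p-2)/(2p-2)})$ for $p>2$. On integer vectors it is polylogarithmic for every $p$, which answers a question of Cohen-Addad, Kacham, Mirrokni and Zhong.

For two servers, the additive error of pattern counting is governed by the square root of an effective conductance of the data. Every nonnegative two-server counting query over fixed alphabets has additive error either $O(1)$ or $\Theta(\sqrt m)$. For $k$-means on $v$ servers, additive error $\Omega(\sqrt m)$ is necessary at every approximation ratio, unless $\Omega(k^v)$ centers are used. The lower bounds allow arbitrary interaction and rest on one theorem about planted rows.

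## 1 Introduction

In vertical federated learning (VFL), several organizations know different facts about the same people and want to analyze them jointly. Cohen-Addad, Kacham, Mirrokni and Zhong [6] designed differentially private (DP) algorithms for basic tasks in this setting, and their guarantees fall into two groups. For $\ell_2$ moments, least squares and low-rank approximation, a small multiplicative error comes with an additive error polylogarithmic in the number $m$ of users. For pattern counting, general $\ell_p$ moments and clustering, the additive error is about $\sqrt m$.

The known lower bounds do not explain this division. McGregor et al. [13] showed that Hamming distance needs additive error about $\sqrt m$. Yet the same problem has polylogarithmic additive error once a factor $1\pm\alpha$ is allowed [15, 6]. Accordingly, [6, §F] leaves open whether the $\sqrt m$ term can be removed for $p\ne2$. The same question arises for clustering, where a constant ratio is allowed from the start.

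We answer both questions. The answers come from viewing the data as an electrical network, in which a row is hard to detect privately when the other rows conduct well between its entries.

This section states the results and the main ideas. Full proofs are in the appendix.

### 1.1 Definitions

There are $v\ge2$ servers. Server $j$ holds $x^{(j)}\in\mathcal X_j^m$, and $X_i=(x^{(1)}[i],\dots,x^{(v)}[i])$ is row $i$ of the dataset $X$. Servers have independent private coins and may communicate for any finite number of rounds. The *transcript* $\Pi$ contains all messages and all shared coins, and a coordinator computes the output from it.

Two datasets are *neighbors* if they differ in one entry of one server. For moment estimation, as in [6], that entry changes by at most 1.

**Definition 1.1** (DP in VFL [13, 6])**.** A protocol is $(\varepsilon,\delta)$-DP if $\Pr[\Pi(X)\in T]\le e^\varepsilon\Pr[\Pi(X')\in T]+\delta$ for all neighbors $X,X'$ and events $T$. It is $\varepsilon$-DP if $\delta=0$.

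**Definition 1.2.** A protocol estimates $F(X)\ge0$ with multiplicative error $\alpha\in(0,1/2]$ and additive error $\beta$ if, on every $X$, its output lies in $(1\pm\alpha)F(X)\pm\beta$ with probability at least $0.9$.

We treat $v$, $p$ and $\varepsilon\le1$ as constants. A tilde hides powers of $\log m$.

### 1.2 Our Results

Our algorithms are $\varepsilon$-DP and use a constant number of rounds. Our lower bounds allow any number of rounds and inverse polynomial $\delta$.

**$\ell_p$ Moment estimation.** The task is to estimate $\|x^{(1)}+\dots+x^{(v)}\|_p^p$. For general $p$, [6] obtains additive error $\tilde O(\sqrt m)$ on nonnegative integer vectors when $\alpha$ is constant.

**Theorem 1.3** (Simplified version of Theorems D.1 and E.4)**.** *Let $p>0$ and $m^{-1/2}\le\alpha\le1/2$. On real vectors, the optimal additive error is*

$$\tilde\Theta(1/\alpha)\ \text{ for }p\le2,\qquad \tilde\Theta\Big(\alpha^{1-p}+\alpha^{-\frac1{p-1}}\,m^{\frac{p-2}{2p-2}}\Big)\ \text{ for }p>2.$$

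*On integer vectors, additive error $\tilde O(\alpha^{-\max(1,p-1)})$ is achievable.*

For example, at constant $\alpha$ the fourth moment costs $\tilde\Theta(m^{1/3})$ on real data and $\tilde O(1)$ on integer data.

**Pattern counting.** Take two servers with alphabets of size at most $q$. Let $\mathrm{count}_\rho$ be the number of rows equal to $\rho=(a^*,b^*)$. For nonnegative weights $P$ on $\mathcal X_1\times\mathcal X_2$, define

$$\mathrm{cond}_\rho(P)=\min_U\sum_{(a,b)\ne\rho}P(a,b)\,(U(a)-U(b))^2,$$

where $U:\mathcal X_1\sqcup\mathcal X_2\to[0,1]$ satisfies $U(a^*)=1$ and $U(b^*)=0$. This is the effective conductance between $a^*$ and $b^*$ when every other pattern is a wire of conductance $P(a,b)$. We write $\mathrm{cond}_\rho(X)$ when the weights are the counts in $X$.

**Theorem 1.4** (Simplified version of Theorems C.1 and E.3)**.** *One protocol estimates $\mathrm{count}_\rho$ with multiplicative error $\alpha$ and additive error $O(q^2+1/\alpha+\sqrt{\mathrm{cond}_\rho(X)})$ on every $X$.*

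*Conversely, let $P$ be any distribution with $P(\rho)=0$. No protocol can tell $m$ samples of $P$ from data in which $\lfloor c\sqrt{m\cdot\mathrm{cond}_\rho(P)}\rfloor$ of the samples are replaced by $\rho$. The constants do not depend on $q$ or $P$.*

In particular, two servers cannot privately tell disjoint subsets of $[m]$ from subsets with $c\sqrt m$ common elements.

**A zero-one law.** Fix finite alphabets and a function $g\ge0$ of a row, with zero set $Z$.

- $Z$ is *linear* if $Z=\{z:\sum_jh_j(z_j)=0\}$ for some maps $h_j$ into a finite abelian group.
- $Z$ has a *corner* if, for some split of the servers into two groups, it contains rows $(a,b),(a',b),(a,b')$ but not $(a',b')$.

**Theorem 1.5** (Simplified version of Theorems C.2 and E.5)**.** *The optimal additive error for $\sum_ig(X_i)$ is $O(1/\alpha)$ if $Z$ is linear, and $\Theta(\sqrt m)$ if $Z$ has a corner. One of the two cases holds whenever $v=2$, or $g$ is a function of the sum of the entries in a finite abelian group, or $g$ is a symmetric function of $v$ bits.*

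For $v\ge3$ some other zero sets fall in neither case, and we leave them open. An example is $\{z\in\mathbb Z_3^3:z_1+z_2+z_3=0\}\setminus\{(2,2,2)\}$.

**Euclidean $k$-means clustering.** For points in a ball of radius $\Delta$, [6] obtains a constant ratio with additive error of order $\sqrt m\,\Delta^2$. An intermediate step [6, Theorem D.2] finds $k^v$ centers with additive error polylogarithmic in $m$. We show that both $\sqrt m$ and $k^v$ have the right order.

**Theorem 1.6** (Simplified version of Theorem E.6)**.** *Fix $k\ge5$. At every approximation ratio, $k$-means requires additive error $\Omega(\sqrt m\,\Delta^2)$. This remains true if up to $\frac56((k-1)/v)^v$ centers may be returned.*

### 1.3 Our Techniques

**Algorithms.** The servers hash their rows into buckets and publish one noisy complex number per bucket. This estimates $\Phi=\sum_i(1-\cos\theta_i)$ within $O(1+\sqrt\Phi)$, provided each angle $\theta_i$ is a sum of locally known angles. Fourier expansion then gives moments, and electrical potentials give pattern counts. The sketch adapts the log-cosine estimator of Kane, Nelson and Woodruff [10], the harmonic decomposition of Wang [18], and the private parity sketch of Pagh and Stausholm [15].

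**Lower bounds.** We bound the effect on the transcript of planting one row $\rho$ at a random position. The difficulty is that $\rho$ may have probability zero, so the datasets themselves are perfectly distinguishable.

As in Bar-Yossef et al. [2], we reveal a label for each row that makes its entries independent. Privacy then gives a bounded likelihood ratio $s_i$ for planting at position $i$. We must show that the average of the $s_i$ has small variance.

To first order, the covariance of $s_i$ and $s_{i'}$ is a sum of one term per server. The main new step cancels these terms by *adding* one square per server to the variance. Each square is built from a flow through the support of the data. The remainder is quadratic in the influence of one row on another. We make it small by revealing a random set of rows, following the pinning method of Montanari [14] and Raghavendra and Tan [16].

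## A Preliminaries

We use three standard facts about privacy [7]:

- Budgets add under adaptive composition.
- Adding $\mathrm{Lap}(s/\varepsilon)$ noise to each coordinate of a vector of $\ell_1$ sensitivity $s$ is $\varepsilon$-DP.
- An $(\varepsilon,\delta)$-DP protocol is $(r\varepsilon,re^{r\varepsilon}\delta)$-DP for changes of $r$ entries.

The lower bounds also use the *rectangle property*. The probability of a transcript $\pi$ has the form $\prod_ja_j(\pi,x^{(j)})$ with $a_j\ge0$, as one sees by grouping the conditional probabilities of the messages by sender. We write as if transcripts were discrete. Each lower bound involves finitely many datasets, so densities work equally well.

"With good probability" means with any desired constant probability below 1, at the cost of the hidden constants. $\mathrm{TV}$ denotes total variation distance.

## B Sketching and Perturbation

Suppose server $j$ computes an angle $\theta_i^{(j)}$ from $x^{(j)}[i]$ and public information. Put $u_i=1-\cos\sum_j\theta_i^{(j)}$ and $\Phi=\sum_iu_i$.

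> **Algorithm 1: Phase Sketch**
>
> **Input:** the angles, a number $B\ge4$ of buckets, and a budget $\varepsilon'$.
>
> 1. Publicly give each row $i$ an independent uniform bucket $b_i\in[B]$ and sign $\eta_i$.
> 2. For each bucket $b$, server $j$ computes $\exp\big(\mathrm i\sum_{i:b_i=b}\eta_i\theta_i^{(j)}\big)$. It adds independent $\mathrm{Lap}(4/\varepsilon')$ noise to the real and imaginary parts and sends the result $w_b^{(j)}$.
> 3. Return $Y=\frac1B\sum_b\mathrm{Re}\prod_jw_b^{(j)}$.

**Lemma B.1.** *An $\varepsilon$-DP protocol estimates $\Phi$ within $O(1+\sqrt\Phi)$ with good probability.*

*Proof.* An entry affects only one unit complex number, so Algorithm 1 is $\varepsilon'$-DP.

Let $y_b$ be the total signed angle in bucket $b$. Independence of the rows gives, for $b\ne b'$,

$$\mathbf E\cos y_b=\prod_i\Big(1-\frac{u_i}B\Big),\qquad \mathbf E[\cos y_b\cos y_{b'}]=\prod_i\Big(1-\frac{2u_i}B\Big)\le(\mathbf E\cos y_b)^2.$$

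The noise is centered and independent, so the terms of $Y$ have these means and nonpositive covariances. Hence

$$1-\Phi/B\le\mathbf EY\le e^{-\Phi/B},\qquad \mathrm{Var}\,Y\le(1+64/\varepsilon'^2)^v/B.$$

Run the sketch with $2^lB_0$ buckets and budget $\varepsilon/(4l^2)$ for $l=1,2,\dots$, until there are at least $5m$ buckets. The budgets sum to less than $\varepsilon/2$, and the variances sum to $O(1/B_0)$. For a large constant $B_0$, all outputs are within $0.1$ of their means with good probability.

Let $B$ be the first size whose output is at least $1/2$. It exists because the last mean is at least $0.6$. Since $e^{-\Phi/B}\ge0.4$, we have $B\ge\Phi$. Either $B=2B_0$, or the preceding size gives $1-2\Phi/B\le0.6$. Thus $B=O(1+\Phi)$.

Now run a fresh sketch of size $B$ with budget $\varepsilon/2$, and output $-B\ln Y$. We have $-B\ln\mathbf EY=\Phi+O(\sum_iu_i^2/B)=\Phi+O(1)$. Also $\mathbf EY\ge0.4$, and $Y=\mathbf EY\pm O(B^{-1/2})$ with good probability. So the error is $O(\sqrt B)$. □

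**Theorem B.2** (Harmonic sums)**.** *Let $g(z)=\sum_\omega\lambda_\omega\big(1-\cos\sum_j\theta_{\omega j}(z_j)\big)$ with $\Lambda=\sum_\omega|\lambda_\omega|<\infty$. Define $\psi$ in the same way with coefficients $|\lambda_\omega|$, and let $\Psi=\sum_i\psi(X_i)$. An $\varepsilon$-DP protocol estimates $\sum_ig(X_i)$ within $O(\Lambda+\sqrt{\Lambda\Psi})$ with good probability.*

*The same holds for $\sum_if(X_i)g(X_i)$ if $|f|=O(1)$ and $f(z)$ depends only on $(c_1(z_1),\dots,c_v(z_v))$, for maps $c_j$ with ranges of constant size.*

*Proof.* Publicly draw an independent $\omega_i$ for each row, with probabilities $|\lambda_\omega|/\Lambda$, and use the angles $\theta_{\omega_ij}(x^{(j)}[i])$. Let $\Phi_+$ and $\Phi_-$ be the sums of $u_i$ over the rows with positive and negative $\lambda_{\omega_i}$.

Then $\Lambda(\Phi_+-\Phi_-)$ has mean $\sum_ig(X_i)$. Its variance is at most $\Lambda^2\sum_i\mathbf Eu_i^2\le2\Lambda\Psi$. Moreover $\mathbf E(\Phi_++\Phi_-)=\Psi/\Lambda$. Two applications of Lemma B.1, with the inequalities of Markov and Chebyshev, prove the first claim.

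For the second, spend half the budget on randomized responses of all the values $c_j(x^{(j)}[i])$. Let $\tilde X_i$ collect the responses for row $i$. The response channel is an invertible matrix of constant size, so some bounded $\hat f$ satisfies $\mathbf E\hat f(\tilde X_i)=f(X_i)$. The sum $\sum_i\hat f(\tilde X_i)g(X_i)$ has the desired mean. Its variance is $O(\Lambda\Psi)$ because $|g|\le\psi\le2\Lambda$. To estimate it, apply the first claim to each of the $O(1)$ public classes of rows with equal $\tilde X_i$. □

## C Pattern Counting

**Theorem C.1.** *For two servers with alphabets of size at most $q$, an $\varepsilon$-DP protocol estimates $\mathrm{count}_\rho$ within $O\big(q^2+\sqrt{\mathrm{count}_\rho+\mathrm{cond}_\rho(X)}\big)$ with good probability.*

*Proof.* We first find a good potential by sketched least squares, as in [6, §E.2]. Define the matrix $A$ by $(AU)_i=U(x^{(1)}[i])-U(x^{(2)}[i])$. It has at most $2q$ columns, each known to one server. Over the potentials allowed in the definition of $\mathrm{cond}_\rho$, the minimum of $\|AU\|_2^2$ is $\mathrm{count}_\rho+\mathrm{cond}_\rho(X)$.

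Let $S$ be a public $s\times m$ matrix of independent signs scaled by $s^{-1/2}$. For a suitable $s=O(q)$, with good probability $\|SAU\|_2\in(1\pm\frac12)\|AU\|_2$ for all $U$ [19]. The $\ell_1$ sensitivity of $SA$ is $2\sqrt s$. Using half the budget, the servers publish $SA+N$ with Laplace noise $N$. With good probability $\|N\|_F=O(q^{3/2})$, so $\|NU\|_2=O(q^2)$ for every allowed $U$. The allowed $\hat U$ minimizing $\|(SA+N)U\|_2$ therefore satisfies

$$\|A\hat U\|_2\le3\sqrt{\mathrm{count}_\rho+\mathrm{cond}_\rho(X)}+O(q^2).$$

Apply Theorem B.2 with $g(a,b)=\frac12\big(1-\cos(\pi\hat U(a)-\pi\hat U(b))\big)$ and $f(a,b)=\mathbb 1[a=a^*]\,\mathbb 1[b=b^*]$. Since $g(\rho)=1$, the estimated sum is $\mathrm{count}_\rho$. Finally, $\Psi=O(\|A\hat U\|_2^2)$. □

**Theorem C.2.** *Fix $g\ge0$ on finite alphabets, and let $F=\sum_ig(X_i)$. If the zero set $Z$ is linear, an $\varepsilon$-DP protocol estimates $F$ within $O(1+\sqrt F)$ with good probability.*

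*Proof.* The function $\mathbb 1[z\notin Z]$ is the average of $1-\mathrm{Re}\,\chi(\sum_jh_j(z_j))$ over the characters $\chi$ of the group. Apply Theorem B.2 to this function, with weight $f=g$. Here $\Lambda=1$, and $\Psi$ is the number of rows outside $Z$, which is $O(F)$. □

The forms stated in §1.2 follow from $C\sqrt F\le\alpha F+C^2/\alpha$.

## D $\ell_p$ Moment Estimation

**Theorem D.1.** *Let $p>0$, $x=\sum_jx^{(j)}\in\mathbb R^m$ and $F=\|x\|_p^p$. With good probability, an $\varepsilon$-DP protocol estimates $F$ within $\tilde O(1+\sqrt F)$ if $p\le2$, and within $\tilde O(1+\|x\|_2)+O(F^{1-1/p})$ if $p>2$. In particular, the upper bounds of Theorem 1.3 hold.*

*Proof.* As in [6], we separate the large coordinates first. Each server publishes its vector with $\mathrm{Lap}(b)$ noise, where $b=3/\varepsilon$. With good probability the sum $y$ satisfies $\|y-x\|_\infty\le M$, for a suitable $1\le M=O(\log m)$. Let $T=\{i:|y_i|>2M\}$. Then $|x_i|\ge1$ on $T$, and $|x_i|\le3M$ off $T$. Each of the next two steps uses budget $\varepsilon/3$.

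*Large coordinates.* Fix a smooth $\zeta$ equal to $|t|^p$ for $|t|\ge1$, and put $\hat\zeta=(1-b^2\partial^2)^v\zeta$. We use the classical deconvolution identity

$$\mathbf E\big[(h-b^2h'')(t+\mathrm{Lap}(b))\big]=h(t).$$

It follows by integration by parts when $h$ is smooth with polynomially growing derivatives.

Obtain a fresh noisy sum $y'$. By the identity, $\sum_{i\in T}\hat\zeta(y_i')$ has mean $\sum_{i\in T}|x_i|^p$. Since $|\hat\zeta'(t)|=O((1+|t|)^{\max(p-1,0)})$, its variance is $O(\sum_{i\in T}|x_i|^{\max(2p-2,0)})$. This is $O(F)$ for $p\le2$ and $O(F^{2-2/p})$ for $p>2$.

*Small coordinates.* Fix an even $2\pi$-periodic $h$ that equals $|t|^p$ on $[-1,1]$ and is smooth off $2\pi\mathbb Z$. Its $k$-th Fourier coefficient is $O(k^{-1-p})$. To see this, cut $h$ smoothly at distance $1/k$ from 0, bound the inner part directly, and integrate the outer part by parts more than $p+1$ times.

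As $h(0)=0$, we can write $h(t)=\sum_{k\ge1}\lambda_k(1-\cos kt)$. Put $r=\min(p,2)$. The bound $1-\cos kt\le\min(2,k^2t^2)$ gives

$$\sum_k|\lambda_k|(1-\cos kt)=O(|t|^r)\qquad(|t|\le1).$$

For $p=2$ this uses that $h$ is smooth, so its coefficients decay faster than any power.

Apply Theorem B.2 to the rows outside $T$, with angles $kx^{(j)}[i]/(3M)$, and multiply by $(3M)^p$. This estimates $\sum_{i\notin T}|x_i|^p$ within $O(M^p(1+\|x\|_r^{r/2}))$, which proves the first claim.

*Conversion.* For $p\le2$, use $C\sqrt F\le\alpha F+C^2/\alpha$. For $p>2$, Hölder's inequality gives $\|x\|_2\le m^{1/2-1/p}F^{1/p}$. Young's inequality gives, for every $C>0$,

$$CF^{1/p}\le\alpha F+\alpha^{-\frac1{p-1}}C^{\frac p{p-1}},\qquad CF^{1-1/p}\le\alpha F+\alpha^{1-p}C^p.$$

With $\alpha$ halved, these yield the bound for real vectors. For integer vectors, use $\|x\|_2\le\sqrt F$ in place of Hölder's inequality. □

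## E Lower Bounds

### E.1 Planted Rows

Let all alphabets have size at most $q$, and fix a row $\rho$. Let $\mu$ be a distribution on finitely many pairs $(d,z)$ of a *label* $d$ and a row $z$. Assume that **given the label, the $v$ entries of the row are independent**. Write $\mu(d)$ for the probability of label $d$.

Form a bipartite graph on labels and rows, with an edge $e=(d,z)$ whenever $\mu(e)>0$. A row $z$ is a *$j$-target* if $z_j=\rho_j$. A *route* is a walk that starts at a label and visits a $j$-target for every $j\in[v]$.

For a finitely supported random route $\gamma$, let $\tau(e)$ be the expected number of traversals of $e$. We say that $\gamma$ has *resistance at most $R$* if, counting edges with multiplicity,

$$\sum_{e\in\gamma}\frac{\tau(e)}{\mu(e)}\le R\quad\text{with probability 1}.$$

Let $\Pi_t$ be the transcript when $t$ uniformly chosen rows equal $\rho$ and the others are drawn independently from the row marginal of $\mu$.

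**Theorem E.1** (Planted rows)**.** *Suppose some random route has resistance at most $R$. For any fixed $\varepsilon>0$, every $(\varepsilon,\delta)$-DP protocol with $\delta\le1/(q^3Rm)$ satisfies*

$$\mathrm{TV}(\Pi_0,\Pi_t)=O\big(t\sqrt{R/m}\big).$$

*The constant depends only on $v$ and $\varepsilon$.*

We first record some properties of routes. Let $\sigma$ be the law of the starting label. Follow $\gamma$ until its first $j$-target, and let $\phi_j(e)$ be the expected net number of traversals of $e$ from label to row. The definition of resistance and Cauchy–Schwarz give

$$|\phi_j(e)|\le\tau(e)\le R\mu(e),\qquad 1\le\sum_e\frac{\tau(e)^2}{\mu(e)}\le R.\tag{1}$$

Throughout, $e=(d,z)$ and $e'=(d',z')$. For a function $F$ on the vertices, put $\nabla_eF=F(z)-F(d)$ and $\mathcal E(F)=\sum_e\mu(e)(\nabla_eF)^2$.

Suppose $F$ vanishes on the $j$-targets. Telescoping along the route gives

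$$\sum_e\phi_j(e)\nabla_eF=-\sum_d\sigma(d)F(d).\tag{2}$$

Taking $F$ to be the indicator of a label shows that $\sum_z\phi_j(d,z)=\sigma(d)$.

Any $F$ as in (2) vanishes somewhere on $\gamma$, so Cauchy–Schwarz gives $\max_{u\in\gamma}F(u)^2\le R\sum_{e\in\gamma}\frac{\mu(e)}{\tau(e)}(\nabla_eF)^2$. The right side has expectation at most $R\,\mathcal E(F)$. Therefore

$$\sum_d\sigma(d)F(d)^2\le R\,\mathcal E(F),\qquad\sum_e\frac{\tau(e)^2}{\mu(e)}F(d)^2=\mathbf E\sum_{e\in\gamma}\frac{\tau(e)}{\mu(e)}F(d)^2\le R^2\mathcal E(F).\tag{3}$$

Finally, define a measure $w$ on the vertices. Start from $\sigma$, and add mass $\tau(e)^2/(R\mu(e))$ at both ends of every edge $e$. By (1), the total mass of $w$ is at most 3.

**Lemma E.2** (Cancellation)**.** *Let $H_1,\dots,H_v$ be functions of two vertices with $|H_j|=O(1)$. Suppose $H_j$ vanishes whenever either argument is a $j$-target. Put*

$$H=\sum_jH_j,\qquad \square_j(e,e')=H_j(z,z')-H_j(z,d')-H_j(d,z')+H_j(d,d'),$$

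$$\mathcal N=\sum_j\sum_uw(u)\big[\mathcal E(H_j(u,\cdot))+\mathcal E(H_j(\cdot,u))\big].$$

*Then*

$$\sum_{d,d'}\sigma(d)\sigma(d')\,\mathrm e^{-H(d,d')}+\sum_j\sum_{e,e'}\phi_j(e)\phi_j(e')\,\mathrm e^{-H(d,d')}\big(\mathrm e^{\square_j(e,e')}-1\big)=1+O(R\mathcal N).\tag{4}$$

*Proof.* Primes on $\sigma,\mu,\tau,\phi_j$ denote evaluation at $d'$ or $e'$. Applying (3) to each $H_j(d,\cdot)$ gives $\sum\sigma\sigma'H(d,d')^2=O(R\mathcal N)$. So the first sum in (4) is

$$1-\sum_{d,d'}\sigma\sigma'H(d,d')+O(R\mathcal N).$$

It suffices to show that the $j$-th term of the second sum is $\sum\sigma\sigma'H_j(d,d')+O(R\mathcal N)$.

Define

$$a(e,e')=\sum_{l\in[v]}\sum_{u'\in e'}|\nabla_eH_l(\cdot,u')|,\qquad b(e,e')=\sum_{l\in[v]}\sum_{u\in e}|\nabla_{e'}H_l(u,\cdot)|.$$

By Cauchy–Schwarz and the definition of $w$,

$$\sum_{e,e'}\tau\tau'ab\le\Big(\sum_{e,e'}\mu\frac{\tau'^2}{\mu'}a^2\Big)^{1/2}\Big(\sum_{e,e'}\frac{\tau^2}\mu\mu'b^2\Big)^{1/2}=O(R\mathcal N).\tag{5}$$

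Let $G=\mathrm e^{-H}-1$. Since $|\square_j|\le\min(a,b)$,

$$\mathrm e^{-H(d,d')}(\mathrm e^{\square_j}-1)=\square_j+G(d,d')\square_j+O(ab).$$

Sum this against $\phi_j\phi_j'$. The last term contributes $O(R\mathcal N)$ by (5). The first contributes exactly $\sum\sigma\sigma'H_j(d,d')$, by (2) in each variable.

For the middle term, fix $e'$ and put $J(u)=\nabla_{e'}H_j(u,\cdot)$. Then $\square_j=\nabla_eJ$, and

$$G(d,d')\nabla_eJ=\nabla_e\big(G(\cdot,d')J\big)-J(z)\,\nabla_eG(\cdot,d').$$

The final product is $O(ab)$ and is again covered by (5). The function $G(\cdot,d')J$ vanishes on the $j$-targets, so (2) applies to it. Since $|G|=O(|H|)$, its total contribution has absolute value at most a constant times

$$\sum_{d,e'}\sigma\tau'\,|H(d,d')|\,|\nabla_{e'}H_j(d,\cdot)|\le\Big(\sum_{d,e'}\sigma\frac{\tau'^2}{\mu'}H(d,d')^2\Big)^{1/2}\Big(\sum_d\sigma\,\mathcal E(H_j(d,\cdot))\Big)^{1/2}.$$

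By (3), this is $O\big(\sqrt{R^2\mathcal N}\cdot\sqrt{\mathcal N}\big)=O(R\mathcal N)$. □

*Proof of Theorem E.1.* As $R\ge1$, we may assume that $m$ is large and $t\le m/2$. It is enough to treat $t=1$. Indeed, fixing the positions of the copies already planted leaves a private protocol on at least $m/2$ rows, so we can add the copies one at a time.

Fix $S\subseteq[m]$ with $|S|\le m/2$; we choose it at random in Step 4. In the *null experiment*, the pairs $(D_i,X_i)$ are independent with law $\mu$. An observer sees $\Pi$ and side information $W$, which consists of all labels and the rows in $S$. In the *planted experiment*, one uniform $i\notin S$ instead has $X_i=\rho$ and $D_i\sim\sigma$. Expectations refer to the null experiment unless stated otherwise. Write $X_{ij}=x^{(j)}[i]$.

**Step 1: two-row contexts.** For distinct $i,i'\notin S$, the *context* is $(\Pi,W)$ with $D_i$ and $D_{i'}$ deleted. Each label or row $u$ defines a product law $Q_u=\prod_jQ_u^j$ on rows. It is the conditional law if $u$ is a label, and a point mass if $u$ is a row.

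Given the side information, all entries of the other rows are independent. Suppose rows $i,i'$ are drawn from $Q_u,Q_{u'}$. By the rectangle property, a given context then has probability

$$A(u,u')=\prod_jA_j(u,u'),\qquad A_j(u,u')=\sum_{x,x'\in\mathcal X_j}Q^j_u(x)Q^j_{u'}(x')A_j(x,x'),$$

for some nonnegative numbers $A_j(x,x')$. We discard contexts in which some $A_j$ is identically zero, since they never occur.

Let $\lambda=2\mathrm e^\varepsilon$. Call a context *good* if changing one argument of any $A_j(x,x')$ changes its value by a factor of at most $\lambda$.

Consider the event $A_j(x,x')>\lambda A_j(\tilde x,x')$. Fix the two rows so that server $j$ holds $(x,x')$, and let $\kappa$ be the probability of this event. Privacy gives $\kappa\le\mathrm e^\varepsilon\kappa/\lambda+\delta$, so $\kappa\le2\delta$. By group privacy the event has probability $O(\delta)$ for any two rows. A union bound shows that, for any two rows, the context is bad with probability at most

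$$\delta'=O(q^3\delta)=O(1/(Rm)).$$

On a good context define

$$H_j(u,u')=\ln\frac{A_j(u,u')A_j(\rho,\rho)}{A_j(u,\rho)A_j(\rho,u')}.$$

Then $|H_j|\le2\ln\lambda$, and the hypotheses of Lemma E.2 hold. For a function $V$ of the context, write $\mathbf E_*V=\sum_{\text{good contexts}}A(\rho,\rho)V$. Note that $\mathbf E_*1\le1$.

**Step 2: likelihood ratios and correction terms.** Now delete only $D_i$ from $(\Pi,W)$. If row $i$ is drawn from $Q_u$, the probability of what remains factors in the same way, as $\prod_j\ell_{ij}(u)$. If every $\ell_{ij}$ varies over $\mathcal X_j$ by a factor of at most $\lambda$, set $r_i=\prod_j\ell_{ij}(\rho)/\ell_{ij}(D_i)$. Otherwise set $r_i=0$. The first case holds whenever the context of $(i,i')$ is good, because $\ell_{ij}$ is proportional to $A_j(\cdot,D_{i'})$.

Let $\nu_{ij}$ be the law of $X_{ij}$ given $(\Pi,W)$. Put $\bar\phi_j(d,x)=\sum_{z:z_j=x}\phi_j(d,z)$, and define

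$$s_i=\frac{r_i\,\sigma(D_i)}{\mu(D_i)},\qquad \xi_{ij}=\frac{r_i}{\mu(D_i)}\left(\frac{\bar\phi_j(D_i,X_{ij})}{\nu_{ij}(X_{ij})}-\sigma(D_i)\right).$$

Let $\bar s$ and $\bar\xi_j$ be their averages over $i\notin S$.

When $r_i\ne0$, the number $s_i$ is the likelihood ratio for planting at $i$. So the planted law of $(\Pi,W)$ is pointwise at least $\bar s$ times the null law, and $\mathbf E\bar s\ge1-\delta'$. The distance $\mathrm{TV}_S$ between these two laws is thus at most $\mathbf E|\bar s-1|$. Hence

$$\mathrm{TV}_S^2\le\mathbf E\bar s^2-1+2\delta'\le\mathbf E\Big[\bar s^2+\sum_j\bar\xi_j^2\Big]-1+2\delta'.\tag{6}$$

We bound the diagonal terms of these squares first. Let $Y_i=\tau(D_i,X_i)/\mu(D_i,X_i)$. If $r_i\ne0$, then $r_i\le\lambda^v$ and $\nu_{ij}\ge Q^j_{D_i}/\lambda$. Consequently

$$s_i+|\xi_{ij}|=O\big(\mathbf E[Y_i\mid D_i]+\mathbf E[Y_i\mid D_i,X_{ij}]\big).$$

By (1), $s_i$ and $\xi_{ij}$ are bounded by $O(R)$ and have second moments $O(R)$. So the diagonal terms contribute $O(R/m)$ to (6).

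**Step 3: off-diagonal terms.** Fix $i\ne i'$ and consider $\mathbf E[s_is_{i'}+\sum_j\xi_{ij}\xi_{i'j}]$. Bad contexts contribute $O(R^2\delta')=O(R/m)$.

A good context together with labels $d,d'$ has probability $\mu(d)\mu(d')A(d,d')$. On this event,

$$A(d,d')\,r_ir_{i'}=\frac{A(\rho,d')A(d,\rho)}{A(d,d')}=A(\rho,\rho)\,\mathrm e^{-H(d,d')}.$$

The conditional law of $(X_{ij},X_{i'j})$ is $Q_d^j(x)Q_{d'}^j(x')A_j(x,x')/A_j(d,d')$. At $(z_j,z_j')$, its ratio to the product of its marginals is

$$\frac{A_j(z,z')A_j(d,d')}{A_j(z,d')A_j(d,z')}=\mathrm e^{\square_j(e,e')}.$$

Since $\sum_z\phi_j(d,z)=\sigma(d)$, the product of the parenthesized factors in $\xi_{ij}$ and $\xi_{i'j}$ has conditional mean

$$\sum_{z,z'}\phi_j(e)\phi_j(e')\big(\mathrm e^{\square_j(e,e')}-1\big).$$

Summing over $d,d'$, the good contexts contribute exactly $\mathbf E_*$ of the left side of (4). By Lemma E.2, this is at most $1+O(R\,\mathbf E_*\mathcal N)$. So (6) becomes

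$$\mathrm{TV}_S^2\le O(R/m)+O(R)\cdot\operatorname*{avg}_{i\ne i'\notin S}\mathbf E_*\mathcal N.\tag{7}$$

**Step 4: choosing $S$.** Draw $n$ uniformly from $\{0,\dots,\lfloor m/2\rfloor-1\}$, and let $S$ be a uniform set of size $n$. The triple $(S,i,i')$ can also be generated as follows. Choose $i$ uniformly and order the other rows at random. Let $S$ be the first $n$ of them and $i'$ the next one.

Fix $i$, the order, a server $j$ and a vertex $u$. Consider an auxiliary experiment with a fair coin. On tails, row $i$ is $\rho$. On heads, it is $\rho$ with entry $j$ redrawn from $Q_u^j$. The other rows and their labels follow $\mu$.

Let $M_n$ be the probability of heads given $\Pi$, the labels of the other rows, and the first $n$ rows in the order. This is a martingale in $[0,1]$, so

$$\sum_n\mathbf E(M_{n+1}-M_n)^2\le1.$$

Suppose the context is good and $(D_{i'},X_{i'})=e'$. The log-odds of $M_n$ and $M_{n+1}$ are then

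$$\ln\frac{A_j(u,d')}{A_j(\rho,d')}\qquad\text{and}\qquad\ln\frac{A_j(u,z')}{A_j(\rho,z')}.$$

Both lie in $[-\ln\lambda,\ln\lambda]$, and their difference is $\nabla_{e'}H_j(u,\cdot)$. This outcome has probability at least $\frac12\mu(e')A(\rho,z')\ge\frac12\lambda^{-v}\mu(e')A(\rho,\rho)$. Therefore

$$\mathbf E_*\,\mathcal E(H_j(u,\cdot))=O\big(\mathbf E(M_{n+1}-M_n)^2\big).$$

Averaged over $(S,i,i')$, the left side is $O(1/m)$. Exchanging $i$ and $i'$ gives the same bound for $H_j(\cdot,u)$. The measure $w$ is fixed and has mass at most 3, so $\mathbf E_*\mathcal N$ averages to $O(1/m)$.

By (7), $\mathbf E_S\mathrm{TV}_S=O(\sqrt{R/m})$. After averaging over $S$, the planted position is uniform in $[m]$. Convexity now gives $\mathrm{TV}(\Pi_0,\Pi_1)\le\mathbf E_S\mathrm{TV}_S$. □

### E.2 Pattern Counting

**Theorem E.3.** *For every fixed $\varepsilon>0$ there is $c\in(0,1/2]$ with the following property. Let $P$ be a distribution on $\mathcal X_1\times\mathcal X_2$ with $P(\rho)=0$, and let $\delta\le\mathrm{cond}_\rho(P)/(4q^3m)$. With unplanted rows drawn from $P$, every $(\varepsilon,\delta)$-DP protocol has $\mathrm{TV}(\Pi_0,\Pi_t)\le0.05$ for all $t\le c\sqrt{m\cdot\mathrm{cond}_\rho(P)}$.*

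*Proof.* Assume $\mathrm{cond}_\rho(P)>0$. Let the label be one of the two entries of the row, chosen by a fair coin. Given the label, one entry is constant, so the two are independent.

The graph of $\mu$ is the network $P$ with each wire replaced by two wires in series, each of conductance $P(a,b)/2$. So the effective resistance between the labels $a^*$ and $b^*$ is $R=4/\mathrm{cond}_\rho(P)$.

The unit current from $a^*$ to $b^*$ is acyclic. It therefore decomposes into a random path that follows the current and uses each edge with probability equal to its current [12]. The first row of this path is a 1-target, and its last row is a 2-target. By Ohm's law, $\tau(e)/\mu(e)$ is the voltage drop across $e$, and these drops sum to $R$ along every such path. Apply Theorem E.1. □

Here $\mathrm{count}_\rho$ is either $0$ or $t$, so every constant ratio forces additive error $\Omega(t)$. In both experiments $\mathbf E\,\mathrm{cond}_\rho(X)\le m\cdot\mathrm{cond}_\rho(P)$, as the optimal potential for $P$ shows. The conductance term of Theorem C.1 is thus necessary even for a protocol designed for $P$.

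### E.3 $\ell_p$ Moment Estimation

**Theorem E.4.** *Let $m^{-1/2}\le\alpha\le1/2$ and $\delta\le m^{-4}$. Every $(\varepsilon,\delta)$-DP protocol for the $\ell_p$ moment of real vectors has additive error $\beta=\Omega(1/\alpha)$. If $p>2$, then $\beta=\Omega\big(\alpha^{1-p}+\alpha^{-1/(p-1)}m^{(p-2)/(2p-2)}\big)$.*

*Proof.* If the allowed output intervals for two values $F\le F'$ intersect, then

$$\beta\ge(F'-F)/4-\alpha F.\tag{8}$$

They intersect for neighboring inputs, since $0.9>0.1\mathrm e^\varepsilon+\delta$. Compare a single entry $T$ with $T+1$, all other entries being zero. Taking $T=0$ gives $\beta\ge1/4$. For $p>2$, taking $T=1/(4\alpha)$ gives $\beta=\Omega(\alpha^{1-p})$.

Next we use a path instance, like the one used for $\ell_\infty$ in [2]. Let $L\ge3$ be odd, and consider the path on $\{0,\dots,L\}$. An even vertex $k$ stands for the value $k/L$ at server 1. An odd vertex $k$ stands for $-k/L$ at server 2. All other servers hold zeros. Each alphabet has diameter at most 1, so replacing an entry gives a neighbor.

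Let $P$ be uniform on the $L$ edges, and let $\rho=(0,-1)$. Then $\mathrm{cond}_\rho(P)=1/L^2$. The entries of a row from $P$ sum to $\pm1/L$, and those of $\rho$ sum to $-1$.

Use $n\le m$ such rows, pad with zeros, and plant $t=\lfloor c\sqrt n/L\rfloor$ copies of $\rho$. The moment changes from $nL^{-p}$ to $nL^{-p}+t(1-L^{-p})$. If $t\ge1$, then $L\le\sqrt n/2$, so $\delta\le1/(4L^5n)$ and Theorem E.3 applies. The two output intervals must therefore intersect. We apply (8) and absorb the rounding of $t$ using $\beta\ge1/4$. For a constant $c_1\in(0,1)$, this gives

$$5\beta\ge c_1\sqrt n/L-\alpha nL^{-p}.$$

With $L=3$ and $n=\lfloor(c_1/(6\alpha))^2\rfloor$, this inequality and $\beta\ge1/4$ give $\beta=\Omega(1/\alpha)$.

For $p>2$, take $n=m$ and the least odd $L\ge3$ with $L^{p-1}\ge2\alpha\sqrt m/c_1$. Then $\beta=\Omega(\sqrt m/L)$ and $L=\Theta((\alpha\sqrt m)^{1/(p-1)})$, as required. □

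### E.4 The Zero-One Law

**Theorem E.5.** *Fix $g\ge0$ on finite alphabets, and let $\delta=o(1/m)$. If $Z$ has a corner, the optimal additive error for $\sum_ig(X_i)$ is $\Theta(\sqrt m)$, at every constant ratio. In the three classes of Theorem 1.5, a zero set without a corner is linear.*

*Proof.* Randomized response gives error $O(\sqrt m)$, as in [6]. For the lower bound, merge each side of the split into one server. The resulting protocol is $(v\varepsilon,O(\delta))$-DP. Let $P$ be uniform on the three rows of the corner, and let $\rho=(a',b')$. Then $\mathrm{cond}_\rho(P)=1/9$. By Theorem E.3, the values $0$ and $\Omega(\sqrt m)\,g(\rho)$ are indistinguishable.

Now suppose there is no corner. The empty set is linear, so assume $Z\ne\emptyset$.

*Two servers.* Any two of the sets $\{b:(a,b)\in Z\}$ are equal or disjoint. Hence $Z=\bigcup_{l=1}^nA_l\times B_l$, with the $A_l$ disjoint and the $B_l$ disjoint. In $\mathbb Z_{n+2}$, set $h_1=l$ on $A_l$ and $h_1=0$ elsewhere. Set $h_2=-l$ on $B_l$ and $h_2=1$ elsewhere.

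*Functions of a sum.* Here every alphabet is the group itself. If $s,s',s''$ are sums at which $g$ vanishes, the absence of a corner makes $g$ vanish at $s'+s''-s$. These sums therefore form a coset. Pass to the quotient group.

*Symmetric functions of bits.* Let $T$ be the set of Hamming weights at which $g$ vanishes. If $|T|=1$, work modulo $v+1$. Otherwise take $s,s+r\in T$ with $r>0$ minimal. If $s+2r\le v$, fix $s$ ones and switch on two disjoint groups of $r$ further bits. The absence of a corner gives $s+2r\in T$. In the same way, $s-r\in T$ if $s\ge r$. By induction and the minimality of $r$, the set $T$ is a full residue class modulo $r$ within $\{0,\dots,v\}$. □

### E.5 Euclidean $k$-Clustering

The cost of a set of centers is the sum, over all rows, of the $p$-th power of the distance to the nearest center. Thus $p=2$ is $k$-means and $p=1$ is $k$-median.

Let $K$ be the maximum of $\prod_{j=1}^v(n_j+1)$ over integers $n_j\ge0$ with sum $k-2$. Then $K\ge((k-1)/v)^v$. Also $K\ge\lfloor k^2/4\rfloor\ge6k/5$ for $k\ge5$.

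**Theorem E.6.** *Fix $k\ge5$ and let $\delta=o(1/m)$. Suppose an $(\varepsilon,\delta)$-DP protocol returns at most $5K/6$ centers. Suppose that on every input in the ball of radius $\Delta$ in $\mathbb R^v$, with probability at least $0.9$, their cost is at most $C\cdot\mathrm{OPT}_k+\beta$ for some finite $C$. Then $\beta=\Omega(\sqrt m\,\Delta^p)$.*

*Proof.* Consider the grid $\frac\Delta k\prod_j\{0,\dots,n_j\}$ of $K$ points. It lies in the ball, and server $j$ holds coordinate $j$. Let the label be a uniform $j\in[v]$, and let the row be a uniform grid point on the $j$-th axis. Given the label, only one entry is random.

There are $k-1$ possible rows, and the graph is connected through the origin. For each grid point $\rho$ and each $j$, the projection of $\rho$ on axis $j$ is a $j$-target. So $\rho$ has a deterministic route, whose resistance is bounded in terms of $k$ and $v$.

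Call a grid point *missed* if no center is at distance less than $\Delta/(2k)$ from it. Each center is that close to at most one grid point, so every output misses at least $K/6$ of them. Hence some $\rho$ is missed with probability at least $1/6$ on the unplanted data.

By Theorem E.1, we can plant $t=\Omega(\sqrt m)$ copies of $\rho$ while lowering this probability by at most $0.05$. The planted data has at most $k$ distinct points, so $\mathrm{OPT}_k=0$. With probability greater than $0.1$, the output nevertheless costs at least $t(\Delta/(2k))^p$. □

## F Other Related Work

The $\sqrt m$ barrier for two-party inner product and Hamming distance is due to [13]; see also [9]. These bounds concern purely additive error. Larger separations from a trusted curator are known for specially constructed low-sensitivity functions [13, 5]. For clustering, a $\sqrt m$ lower bound is known in the local model [17]. It does not apply in VFL, where a server can aggregate over all users before adding noise.

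Hadar et al. [8] bound what an interactive protocol of limited communication learns about a correlation. Auddy, Cai and Chakraborty [1] prove minimax bounds for private vertical regression with sample-splitting protocols. These works compare distributions that differ in a correlation or regression parameter. Theorem E.1 handles rows outside the support of the data distribution.

Li, Wang and Li [11] study vertical clustering with hash keys shared by the servers and hidden from the coordinator. Such secrets, like cryptographic assumptions, lie outside Definition 1.1.

Zero-one laws for the space complexity of frequency statistics go back to [4]. Our notion of a linear zero set is closely related to the abelian embeddings of [3].
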